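\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}[lemma]{Example}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand*{\thehypothesis}{\Alph{hypothesis}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{The size of spatial nets for the inflated Euler scheme:\\ equiregular control-affine inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many points the spatial nets of the inflated Euler scheme must contain.
We consider smooth control-affine inclusions in $\R^d$ with $m$ independent controls in a box, whose Lie brackets span $\R^d$ with constant weights $w_1,\dots,w_d$, and we set $\sigma=d+\sum_{w_j\ge2}1/(w_j-1)$.
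If the initial set has interior, every finite-state scheme that approximates the unconstrained solution set to accuracy $\epsilon$ needs at least $c\epsilon^{-\sigma}$ states at some time step.
If there is one control, or if every control drives an integrator, the inflated Euler scheme with time-dependent nets and inflation attains this bound, and it still converges under state constraints.
In the remaining cases, $O(\epsilon^{-\sigma-m})$ points suffice.
For a controllable linear system with one input, $\sigma=d+1+\frac12+\dots+\frac1{d-1}$, whereas the usual grid has exponent $2d$.
\end{abstract}

\section{Introduction}

A set-valued Euler scheme can only be executed after the state space has been discretized.
On a grid of width $\rho$, the scheme with step-size $h$ has an error bound of order $h+\rho/h$, see \cite{BR}.
First order accuracy therefore calls for $\rho\sim h^2$, which means about $h^{-2d}$ points per time step in dimension $d$.

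Several methods reduce this cost when only reachable sets are wanted.
One can track their boundaries \cite{R15b}, vary step-size and grid width over time \cite{RW23}, or do both \cite{RW25}.
Smaller grids for entire trajectories are known for special systems.
In particular, kinodynamic motion planning \cite{DXCR} discretizes a double integrator with width $h$ in the velocity and $h^2$ in the position.

Finite models of control systems are also studied under the name of symbolic abstractions, see \cite{PGT}.
Lower bounds on their size were derived in \cite{DG} from rate-distortion theory, for deterministic discrete-time systems without inputs.
The work closest to our lower bound is \cite{W}, which shows that a deterministic streaming algorithm with a fixed number of counters needs as many states for approximate counting as for exact counting, up to a constant factor.
This is a discrete relative of the double integrator.

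\medskip

For state constrained inclusions, Rieger \cite{R15} proved that an inflated Euler scheme approximates the solution set and its life span without any inward pointing condition.
His analysis admits arbitrary spatial nets, but their covering radius must be $o(h)$, and he takes it to be $h^2$ for linear convergence.
His constraints may be as thin as a single trajectory, so nets that serve for all constraints have to reproduce every solution.
This suggests a question that we have not found in the literature:
\emph{for a given inclusion, how small can such nets be?}

We answer it in terms of Lie brackets, for smooth control-affine systems whose brackets span the state space and have constant ranks.
A direction that is first generated by brackets of length $w\ge2$ has to be resolved at the scale $h^{w/(w-1)}$.
Thus the width $h^2$ is needed for brackets of length two, and directions generated by longer brackets are cheaper.
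The lower bound holds for all finite-state schemes.
The matching upper bound requires that there is a single control or that every control drives an integrator.
It also requires that nets and inflation may change from step to step.

\medskip

Section \ref{setting} contains the hypotheses and the definition of the exponent $\sigma$.
In Section \ref{aux}, we derive two consequences of the theory of privileged coordinates.
The first is used in Section \ref{upper} to construct nets with $O(h^{-\sigma})$ points, or with $O(h^{-\sigma-m})$ points for $m$ general controls.
The second is used in Section \ref{lower} to prove that the exponent $\sigma$ cannot be improved.
In Section \ref{examples}, we compute $\sigma$ for some standard systems and show that the restriction on the controls cannot simply be dropped.

\section{Setting and notation}\label{setting}

We write $\|\cdot\|$ for the Euclidean norm, $B_r(x)$ for closed balls, $|V|$ for the cardinality of a finite set and $\exp(Y)$ for the time-one map of a vector field $Y$.
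Let $1\le m\le d$, and consider on $[0,1]$ the inclusion
\begin{equation}\label{ODI}
\dot x\in F(x):=\Big\{f_0(x)+\sum_{i=1}^m u_if_i(x):u\in[-1,1]^m\Big\},\qquad x(0)\in X_0.
\end{equation}
As in \cite{R15}, $S^u(\tau)$ is the set of its absolutely continuous solutions on $[0,\tau]$, and $S^c(\tau)$ consists of those with $x(t)\in A(t)$ for all $t\in[0,\tau]$.

\begin{hypothesis}\label{HA}
The data have the following properties.
\begin{itemize}
\item[(1)] The fields $f_0,\dots,f_m$ on $\R^d$ are $C^\infty$ and globally Lipschitz.
\item[(2)] The set $X_0\subset\R^d$ is compact and has nonempty interior.
\item[(3)] The map $A:[0,1]\rightrightarrows\R^d$ has closed graph, and $S^c(\tau)\ne\emptyset$ for some $\tau>0$.
\end{itemize}
\end{hypothesis}

The sets $S^u(\tau)$ are compact in the supremum norm, and there is a largest $\tau^*\le1$ with $S^c(\tau^*)\neq\emptyset$, see \cite[Section 3]{R15}.

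Let $D^k(x)$ be the span at $x$ of $f_1,\dots,f_m$ and of all iterated Lie brackets of $f_0,\dots,f_m$ of length $2,\dots,k$.

\begin{hypothesis}\label{HB}
The dimensions $d_k:=\dim D^k(x)$ do not depend on $x$. Moreover, $d_1=m$, and $d_k=d$ for large $k$.
\end{hypothesis}

Hypotheses \ref{HA} and \ref{HB} are assumed throughout.
The \emph{weights} are the numbers $w_j:=\min\{k:d_k\ge j\}$, $j=1,\dots,d$. We put $\kappa:=\max\{2,w_d\}$ and
\begin{equation}\label{sigma}
\sigma:=m+\sum_{j>m}\frac{w_j}{w_j-1}=d+\sum_{j>m}\frac1{w_j-1}.
\end{equation}
The next hypothesis is in force only where it is mentioned.

\begin{hypothesis}\label{HC}
Either $m=1$, or the first $m$ equations of \eqref{ODI} read $\dot x_i=u_i$, $i=1,\dots,m$.
\end{hypothesis}

Let $h=1/N$ and $t_n=nh$. Given finite nets $\Delta_{N,n}\subset\R^d$, blowup sizes $\beta_{N,n}\ge0$ and a relaxation parameter $\delta_N\ge0$, we denote by $S_N^{c,\#}(\nu)$ the set of sequences $(y_n)_{n=0}^\nu$ with
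\begin{gather}
y_n\in\Delta_{N,n},\qquad y_{n+1}\in y_n+hF(y_n)+B_{\beta_{N,n}}(0),\label{Euler}\\
\dist(y_0,X_0)\le\delta_N,\qquad\dist(y_n,A(t_n))\le\delta_N.\label{relaxed}
\end{gather}
This is the scheme of \cite[Section 5]{R15}, except that the net and the blowup size may depend on $n$ and that no covering radius is prescribed.

We compare it with a much larger class of methods.
A \emph{finite model} consists of an arbitrary time grid $0=t_0<\dots<t_N=1$, finite sets $V_0,\dots,V_N$ of nodes, a label in $\R^d$ for every node, and a set of edges between consecutive layers.
Different nodes may carry the same label, so a node may store additional information.
Every path from $V_0$ to $V_N$ defines a function on $[0,1]$ by linear interpolation of its labels.
The model has \emph{accuracy} $\epsilon$ if, in the supremum norm, every path is within $\epsilon$ of an element of $S^u(1)$ and every element of $S^u(1)$ is within $\epsilon$ of a path.
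Let $M(\epsilon)$ be the least value of $\max_n|V_n|$ among all models of accuracy $\epsilon$.

The letters $c$ and $C$ denote positive constants that depend only on $F$ and $X_0$ unless stated otherwise. They may change from line to line.

\section{Auxiliary results}\label{aux}

On the space-time $\R^{1+d}$, consider the fields $Z_0:=\partial_t+f_0$ and $Z_i:=f_i$, $1\le i\le m$.
Their Carnot--Carath\'eodory distance $\dist_{cc}(p,p')$ is the least time needed to move from $p$ to $p'$ with velocity $\sum_{i=0}^ma_iZ_i$, where $|a_i|\le1$.

Near every point of $\R^d$ there is an \emph{adapted frame} $Y_1,\dots,Y_d$.
This means that $Y_j=f_j$ for $j\le m$, that $Y_j$ is a bracket of length $w_j$ for $j>m$, and that $Y_1,\dots,Y_{d_k}$ is a basis of $D^k$ for every $k$.
With $Y_0:=Z_0$ and $w_0:=1$, let $\varphi^p=(\varphi_0^p,\dots,\varphi_d^p)$ be the local inverse of
\[\zeta\mapsto\exp\Big(\sum_{j=0}^d\zeta_jY_j\Big)(p).\]
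It depends smoothly on $p$, and its differentials at $p$ form the basis dual to $Y_0(p),\dots,Y_d(p)$.
By Hypothesis \ref{HB}, the family $Z_0,\dots,Z_m$ is bracket generating and equiregular.
We quote the facts that the $\varphi^p$ are privileged coordinates and that the ball-box theorem holds uniformly, see \cite[Chapter 2 and Appendix B]{J} and also \cite{B,NSW}.

\begin{lemma}\label{priv}
Let $p$ range over a compact subset of the domain of an adapted frame in space-time.
\begin{itemize}
\item[(a)] In the coordinates $\zeta=\varphi^p$, the Taylor series of $Z_i\varphi_j^p$ at $0$ contains only monomials $\zeta^\alpha$ with $\sum_lw_l\alpha_l\ge w_j-1$.
\item[(b)] For all $p'$ in a ball of fixed radius about $p$,
\[C^{-1}\dist_{cc}(p,p')\le\max_j|\varphi_j^p(p')|^{1/w_j}\le C\dist_{cc}(p,p').\]
\end{itemize}
\end{lemma}

Let $\mathcal K:=\{(t,x(t)):t\in[0,1],\ x\in S^u(1)\}$.
We cover this compact set by finitely many sets as in Lemma \ref{priv} and fix one of the resulting systems $\varphi^p$ for each $p\in\mathcal K$.
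For $2\le k\le\kappa$, let $T_k$ be the largest multiple of $h$ with
\begin{equation}\label{Tk}
T_k\le h^{1/(k-1)},
\end{equation}
so that $T_2=h$.
Let $\dist_k(p,p')$ be the least time needed to move from $p$ to $p'$ with velocity $T_k\sum_{i=0}^ma_iZ_i+hb$, where $|a_i|\le1$, $b\in\R^{1+d}$ and $\|b\|\le1$.
This is a metric.

The next lemma says that coordinates of weight $k$ are almost conserved for a time $T_k$, and that only boundedly many of them are needed near any point.

\begin{lemma}\label{cover}
For small $h$ and $2\le k\le\kappa$, there is a finite set $\mathcal C_k\subset\mathcal K$ with the following properties.
\begin{itemize}
\item[(a)] Every point of $\mathcal K$ has $\dist_k$-distance at most $1$ from $\mathcal C_k$.
\item[(b)] For each fixed $\lambda$ and small $h$, a $\dist_k$-ball of radius $\lambda$ with center in $\mathcal K$ contains at most $C_\lambda$ points of $\mathcal C_k$.
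\item[(c)] If $p\in\mathcal C_k$, $\dist_k(p,p')\le2$ and $w_j=k$, then $|Z_i\varphi_j^p(p')|\le Ch$ for $0\le i\le m$.
\end{itemize}
\end{lemma}

\begin{proof}
A $\dist_k$-ball of radius $\lambda$ contains the Euclidean $\lambda h/2$-neighborhood of the concentric $\dist_{cc}$-ball of radius $\lambda T_k/2$.
By Gronwall's lemma, it lies in the $C_\lambda h$-neighborhood of the $\dist_{cc}$-ball of radius $\lambda T_k$.
By Lemma \ref{priv}(b), its volume is therefore comparable to $\prod_{j=0}^d\max\{T_k^{w_j},h\}$, with constants that depend on $\lambda$ but not on $h$ or the center in $\mathcal K$.

Let $\mathcal C_k$ be a maximal subset of $\mathcal K$ with mutual distances greater than $1$.
Then (a) holds, and (b) follows by comparing volumes, because the balls of radius $1/2$ about its points are disjoint.
Lemma \ref{priv} and Taylor's theorem give $|Z_i\varphi_j^p|\le CT_k^{k-1}\le Ch$ on the $\dist_{cc}$-ball of radius $2T_k$ about $p$.
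As $Z_i\varphi_j^p$ is uniformly Lipschitz, a bound of the same order holds on a $Ch$-neighborhood of this ball, which proves (c).
\end{proof}

The second consequence is that solutions can produce prescribed small displacements.
Since time cannot be reversed, the displacements are measured from a suitable reference motion.

\begin{lemma}\label{steer}
Let $Y_1,\dots,Y_d$ be an adapted frame near $x_*\in\R^d$.
There are $c_*>0$ and a control $\bar u:[0,1]\to[-1,1]^m$ such that the following holds for all $x$ near $x_*$ and all small $\ell>0$.
If $\bar x$ is the point reached from $x$ at time $\ell$ with the control $\bar u(\cdot/\ell)$, then every point
\[\exp\Big(\sum_{j=1}^d\zeta_jY_j\Big)(\bar x),\qquad|\zeta_j|\le(c_*\ell)^{w_j},\]
is reached from $x$ at time $\ell$ by some control with values in $[-1,1]^m$.
\end{lemma}

\begin{proof}
For $\lambda>0$, use the coordinates $\lambda^{-w_j}\varphi_j^{(0,x)}$, $0\le j\le d$.
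By Lemma \ref{priv}(a), the expressions of the fields $\lambda Z_i$ in these coordinates extend smoothly in $(x,\lambda)$ to $\lambda=0$.
So do those of the fields $\lambda^{w_j}Y_j$, which are among the $\lambda Z_i$ and their brackets.
At the origin, the latter are the standard basis vectors.
Hence for $(x,\lambda)=(x_*,0)$, the limits of the fields $\lambda(Z_0+\sum_iu_iZ_i)$, $u\in[-1,1]^m$, are bracket generating near the origin.

Krener's construction \cite{K} provides, for any bracket generating family in $\R^{1+d}$, a list of $d+1$ of its fields and arbitrarily small positive durations $\bar\vartheta=(\bar\vartheta_0,\dots,\bar\vartheta_d)$ with the following property.
The endpoint of the concatenated flows, as a function of the durations, has an invertible derivative at $\bar\vartheta$.
Apply this to the limit fields, with $\sum_j\bar\vartheta_j\le1$, and let $E_{x,\lambda}(\vartheta)$ be the endpoint for the same control values and general $(x,\lambda)$.

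By the inverse function theorem with parameters, there is $\varrho>0$ such that for $(x,\lambda)$ near $(x_*,0)$, every point within $\varrho$ of $E_{x,\lambda}(\bar\vartheta)$ equals $E_{x,\lambda}(\vartheta)$ for some positive durations $\vartheta$.
If $c_*\le1$ is small and $|\zeta_j|\le c_*\lambda^{w_j}$, then $\exp(\sum_{j\ge1}\zeta_jY_j)$ moves $E_{x,\lambda}(\bar\vartheta)$ by less than $\varrho$ in the rescaled coordinates.
It does not change the time variable, so $\sum_j\vartheta_j=\sum_j\bar\vartheta_j$.
The claim follows with $\ell=\lambda\sum_j\bar\vartheta_j$.
\end{proof}

\section{The inflated Euler scheme on thin nets}\label{upper}

The idea of the construction is visible in a simple case.

\begin{example}
Along the solutions of $\dot x_1=u$, $\dot x_2=x_1$, $\dot x_3=x_2$, the quantity
\[x_3-(t-t')x_2+\tfrac12(t-t')^2x_1\]
has the derivative $\frac12(t-t')^2u$.
It can therefore be kept constant on $[t',t'+h^{1/2}]$ at the price of an error $O(h)$ in the velocity.
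It has to be replaced only $h^{-1/2}$ times, and rounding it to $h^{3/2}\Z$ on each of these occasions causes a total error $O(h)$.
\end{example}

\begin{proposition}\label{nets}
Let $\bar\sigma=\sigma$ if Hypothesis \ref{HC} holds, and $\bar\sigma=\sigma+m$ otherwise.
For all large $N$, there are nets and parameters, independent of the constraints $A$, with
\[|\Delta_{N,n}|\le Ch^{-\bar\sigma},\qquad\sum_{n=0}^{N-1}\beta_{N,n}\le Ch,\qquad\delta_N\le Ch\]
and the following property.
For every $\tau\in(0,\tau^*]$ and $x\in S^c(\tau)$, there is $(y_n)\in S_N^{c,\#}(\lfloor\tau/h\rfloor)$ with $\|y_n-x(t_n)\|\le\delta_N$ for all $n$.
\end{proposition}

\begin{proof}
Every element of $S^c(\tau)$ extends to an element of $S^u(1)$.
For each $x\in S^u(1)$, with control $u$, we construct a right-continuous, piecewise smooth curve $y$ close to $x$.
The net $\Delta_{N,n}$ will be the set of all values $y(t_n)$.
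In the first four steps we assume Hypothesis \ref{HC}.

\emph{Step 1: Coordinates.}
Let $T_1$ be the largest multiple of $h$ not exceeding a small constant $\theta>0$.
For $1\le k\le\kappa$, we call the intervals $[bT_k,(b+1)T_k)$, $b\in\Z$, the $k$-periods.

At the beginning $t'$ of each $k$-period with $k\ge2$, choose $p_k\in\mathcal C_k$ with $\dist_k(p_k,(t',x(t')))\le1$.
Throughout this period,
\begin{equation}\label{near}
\dist_k(p_k,(t,x(t)))\le2.
\end{equation}

At the beginning $t'$ of each $1$-period, choose functions $\omega_i^\pm$, $1\le i\le m$, as follows.
If the first $m$ equations read $\dot x_i=u_i$, put $\omega_i^\pm(t,y):=y_i\mp t$.
Otherwise $m=1$, and we put
\[\omega_1^\pm(t,y):=\big\langle a,\exp\big((t'-t)(f_0\pm f_1)\big)(y)\big\rangle,\]
where $a$ is a signed standard basis vector that maximizes $\langle a,f_1(x(t'))\rangle$.
Since $f_1$ has no zeros, there is $\gamma>0$ such that in both cases, for all small $\theta$,
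\begin{equation}\label{walls}
(Z_0\pm Z_i)\omega_i^\pm=0,\qquad Z_i\omega_i^\pm\ge\gamma,\qquad Z_l\omega_i^\pm=0\quad(l\ne0,i)
\end{equation}
whenever $t$ lies in the period and $\|y-x(t)\|\le\theta$. We fix such a $\theta<\min\{\gamma,1\}$.

Given signs $s\in\{-1,1\}^m$, define $\Theta(t,y)\in\R^d$ by
\[\Theta_j:=\omega_j^{s_j}\quad(j\le m),\qquad\Theta_j:=\varphi_j^{p_k}\quad(w_j=k\ge2).\]
At $p_k$, the spatial differentials of the components of weight $k\ge2$ vanish on $D^{k-1}$ and are uniformly linearly independent on $D^k$.
By \eqref{walls}, those of weight $1$ are uniformly independent on $D^1$.
By \eqref{near}, the Euclidean distance from $p_k$ to $(t,x(t))$ tends to zero uniformly as $h\to0$.
In an orthonormal basis adapted to the flag $(D^k(x(t)))_k$, the matrix $D_y\Theta(t,x(t))$ is thus within $o(1)$ of a bounded block triangular matrix with uniformly invertible diagonal blocks.
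The second derivatives of $\Theta$ are uniformly bounded.
Hence there is $\varrho\in(0,\theta]$ such that for small $h$, the map $\Theta(t,\cdot)$ is a uniformly bi-Lipschitz diffeomorphism of $B_\varrho(x(t))$ onto its image.

\emph{Step 2: The curve.}
We define $y(t)$ and $s(t)$, starting from the point $x(0)$ and arbitrary signs, in such a way that
\begin{equation}\label{lattice}
\Theta_j(t,y(t))\in hT_{w_j}\Z,\qquad j=1,\dots,d.
\end{equation}
Put $q_i(t):=\int_0^t(s_i-u_i)$. There are three rules.
\begin{itemize}
\item[(i)] When periods begin, the corresponding components of $\Theta$ are replaced. Then $y$ jumps so that their values are rounded as in \eqref{lattice}, while the other components keep their values.
\item[(ii)] The sign $s_i$ is reversed as soon as $s_iq_i\ge h$ and $\omega_i^{-s_i}(t,y(t))\in hT_1\Z$. This does not move $y$ and preserves \eqref{lattice}. At grid times, rule (i) is applied first.
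\item[(iii)] Between these events, $\Theta(t,y(t))$ is constant.
\end{itemize}
Rule (ii) is a delayed form of sum-up rounding \cite{SBD}.
While $s_i$ is constant, $s_iq_i$ increases at a rate between $0$ and $2$.
Two reversals of $s_i$ are therefore at least $h$ apart, and the rules define $y$ as long as $\|y-x\|\le\varrho/2$.
Jumps occur only at grid times, and the jump at $t_n$ is at most
\begin{equation}\label{jumps}
J_n:=C\sum_{k:\ t_n\in T_k\Z}hT_k,\qquad\text{where}\quad\sum_{n=0}^NJ_n\le Ch.
\end{equation}

\emph{Step 3: The error.}
Between events, write $\dot y=f_0(y)+\sum_is_if_i(y)+r$.
Rule (iii) gives $D_y\Theta\,r=-(Z_0+\sum_is_iZ_i)\Theta$.
The first $m$ components on the right vanish by \eqref{walls}.
The others are $O(h)$ at $(t,x(t))$ by \eqref{near} and Lemma \ref{cover}(c), and they are Lipschitz. Thus
\begin{equation}\label{residual}
\|r\|\le C(h+\|y-x\|).
\end{equation}
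By \eqref{walls} and \eqref{residual}, after decreasing $\varrho$ and $h$ if necessary,
\[s_i\frac{d}{dt}\omega_i^{-s_i}(t,y(t))\ge2\gamma-C\|r\|\ge\gamma>T_1.\]
So $\omega_i^{-s_i}(t,y(t))$ meets $hT_1\Z$ in every open step $(t_n,t_{n+1})$ on which $s_i$ is constant.
Once $s_iq_i$ has reached $h$, the sign is therefore reversed within time $2h$, and we obtain $|q_i|\le5h$.

The difference $y(t)-x(t)$ is the sum of the jumps up to time $t$ and of
\[\int_0^t\Big(r+f_0(y)-f_0(x)+\sum_is_i\big(f_i(y)-f_i(x)\big)\Big)+\sum_i\int_0^t\dot q_i\,f_i(x).\]
Integration by parts shows that the last sum is $O(h)$.
Now \eqref{jumps}, \eqref{residual} and Gronwall's lemma give $\|y-x\|\le Ch$.
For small $h$, the curve is therefore defined on all of $[0,1]$, and $\|r\|\le Ch$.

As $F$ is Lipschitz with convex values, the points $y_n:=y(t_n)$ satisfy \eqref{Euler} with $\beta_{N,n}:=Ch^2+J_{n+1}$.
With $\delta_N:=Ch$, they satisfy \eqref{relaxed} as long as $x$ obeys the constraints.
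These parameters do not depend on $x$.

\emph{Step 4: The number of points.}
Fix $n$ and cover $\Delta_{N,n}$ by $O(h^{-d})$ cubes of side $h$.
For all solutions $x$ whose point $y(t_n)$ lies in a given cube, the values $x(t_n)$ are within $Ch$ of each other.
By \eqref{near} and Lemma \ref{cover}(b), only boundedly many centers $p_k$ occur for them.
There are also boundedly many choices of $s$ and $a$, and hence of $\Theta(t_n,\cdot)$.
Each of these maps is injective on the cube and sends it to a set of diameter $O(h)$.
By \eqref{lattice} and the choice of the $T_k$,
\[|\Delta_{N,n}|\le Ch^{-d}\prod_{j=1}^dT_{w_j}^{-1}\le Ch^{-\sigma}.\]

\emph{Step 5: General controls.}
Without Hypothesis \ref{HC}, take $T_1:=h$.
Instead of rule (ii), choose the signs at each grid time before applying rule (i), with $s_i=-1$ if $q_i(t_n)>0$ and $s_i=1$ otherwise. Then $|q_i|\le2h$.
On $[t_n,t_{n+1})$, let the first $m$ components of $\Theta$ be
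\[\Pi\exp\Big((t_n-t)\Big(f_0+\sum_is_if_i\Big)\Big)(y),\]
where $\Pi$ selects the rows of an $m\times m$ minor of $(f_1,\dots,f_m)(x(t_n))$ of largest modulus.
These components are annihilated by $Z_0+\sum_is_iZ_i$, their differentials are uniformly independent on $D^1$, and there are boundedly many choices for them.
Hence the invertibility of $\Theta$, the estimates \eqref{jumps} and \eqref{residual}, and the Gronwall argument are unchanged.
The product in Step 4 gains the factor $h^{-m}$.
\end{proof}

The convergence properties established in \cite{R15} carry over to these nets. The argument is essentially the one given there.

\begin{corollary}\label{conv}
Choose nets and parameters as in Proposition \ref{nets}, and measure distances by the maximum over the grid times.
\begin{itemize}
\item[(a)] For $\tau\in(0,\tau^*]$, the Hausdorff distance between $S_N^{c,\#}(\lfloor\tau/h\rfloor)$ and $S^c(\tau)$ tends to zero. For $\tau\in(\tau^*,1]$, the discrete set is empty for large $N$.
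\item[(b)] Let $\tau\le\tau^*$, let $A$ be Lipschitz, and suppose that there is $K_A$ such that every $x\in S^u(\tau)$ is within $K_A\max_t\dist(x(t),A(t))$ of $S^c(\tau)$ in the supremum norm. Then the distance in (a) is $O(h)$. This applies in particular to $A\equiv\R^d$.
\end{itemize}
\end{corollary}

\begin{proof}
Proposition \ref{nets} bounds one semidistance.
A discrete trajectory $(y_n)$ yields a piecewise constant control through \eqref{Euler}.
Let $x^N\in S^u(\tau)$ be the solution with this control, extended by zero, that starts at a point of $X_0$ nearest to $y_0$.
The discrete Gronwall lemma gives
\[\max_n\|y_n-x^N(t_n)\|\le C\Big(\delta_N+h+\sum_n\beta_{N,n}\Big)\le Ch,\]
and hence $\dist(x^N(t_n),A(t_n))\le Ch$. This implies (b).
In general, any such sequence $x^N$ has a uniformly convergent subsequence.
Its limit lies in $S^c(\tau)$ because $A$ has closed graph, and both assertions of (a) follow.
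\end{proof}

\section{A lower bound for all finite models}\label{lower}

\begin{proposition}\label{main}
There is $c>0$ such that for all small $\epsilon$, every finite model of accuracy $\epsilon$ satisfies
\[\max_n|V_n|\ge c\epsilon^{-\sigma}\qquad\text{and}\qquad\sum_n|V_n|\ge c\epsilon^{-\sigma-1}.\]
\end{proposition}

The proof has two parts.
We first attach a thin plate to each node, so that every solution can be moved onto the plates by a correction of total variation $O(\epsilon)$.
We then show that no such correction keeps a suitable random solution on a small number of plates.

An affine change of coordinates alters $\epsilon$ only by a constant factor.
We may thus assume that $0$ is interior to $X_0$ and that an adapted frame equals the standard basis at $0$.
Write $x=(v,z)\in\R^m\times\R^{d-m}$.
Near $0$, the first $m$ equations of \eqref{ODI} can be solved for $u$, so that all solutions satisfy
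\begin{equation}\label{pfaff}
\dot z=\alpha(x)+\Gamma(x)\dot v
\end{equation}
with smooth $\alpha$ and $\Gamma$.
Let $\theta\in(0,\frac12]$ be so small that $B_\theta(0)\subset X_0$ and that solutions starting in $B_{3\theta}(0)$ stay well inside this neighborhood up to time $\theta$.

For a finite sequence $e$, put $\|e\|_{BV}:=\|e_0\|+\sum_i\|e_{i+1}-e_i\|$.
Given a constant $K$, a \emph{plate} is a set of the form
\[\{\hat x+(a,Ga+b):\|a\|\le\epsilon,\ \|b\|\le K\epsilon^2\}\]
with a point $\hat x\in\R^d$ and a matrix $G$ of norm at most $K$.
The device of labelling nodes by extreme partial sums, used in the next proof, appears in \cite{W}, where it is credited to \cite{ABJ}.

\begin{lemma}\label{plates}
There are constants $C_0$ and $K$ such that for small $\epsilon$, every model of accuracy $\epsilon$ has the following properties.
There is a set $\mathcal T\subset[0,\theta]$ of grid times that meets every half-open subinterval of length $C_0\epsilon$.
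For each $t_n\in\mathcal T$, there is a union $P(t_n)$ of at most $|V_n|$ plates, such that every solution $x$ with $\|x(0)\|\le\theta$ admits $e:\mathcal T\to\R^d$ with
\[\|e\|_{BV}\le K\epsilon\qquad\text{and}\qquad x(t)+e(t)\in P(t)\quad(t\in\mathcal T).\]
\end{lemma}

\begin{proof}
On each step of the model, every solution is within $\epsilon$ of an affine function.
Hence $\|x(t_n)-2x(t_n+l)+x(t_n+2l)\|\le4\epsilon$ if $2l\le t_{n+1}-t_n$.
If $u_1$ switches from $1$ to $-1$ at $t_n+l$ and the other controls vanish, this second difference is $-2lf_1(x(t_n))+O(l^2)$.
Since $f_1$ has no zeros, all steps have length $O(\epsilon)$.
We can therefore select grid times $0=t_0'<t_1'<\dots$ with gaps between $\epsilon$ and $C_0\epsilon$. Let $\mathcal T$ consist of those in $[0,\theta]$.

Call a path $y$ admissible if $\|y(0)\|\le2\theta$. With $y_i=(v_i,z_i):=y(t_i')$, define
\[I_n(y):=\sum_{i<n}\big(z_{i+1}-z_i-\alpha(y_i)(t_{i+1}'-t_i')-\Gamma(y_i)(v_{i+1}-v_i)\big).\]
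Let $x$ be a solution within $\epsilon$ of $y$, and write $x_i:=x(t_i')$ and $y_i-x_i=(a_i,b_i)$.
By \eqref{pfaff}, the $i$-th summand equals
\[\big(b_{i+1}-\Gamma(x_{i+1})a_{i+1}\big)-\big(b_i-\Gamma(x_i)a_i\big)+O(\epsilon^2).\]
There are at most $1/\epsilon$ summands, so
\begin{equation}\label{In}
I_n(y)=b_n-\Gamma(x_n)a_n+e_n',\qquad\|e'\|_{BV}\le C\epsilon.
\end{equation}
As every path is within $\epsilon$ of some solution, we have, componentwise,
\begin{equation}\label{onesided}
I_n(y)\le C\epsilon\quad\text{for all admissible paths }y.
\end{equation}

For a node $\mathsf v$ at time $t_n'$ that lies on an admissible path, let $\psi(\mathsf v)$ be the componentwise maximum of $I_n$ over all admissible paths through $\mathsf v$.
Now let $x$ be a solution with $\|x(0)\|\le\theta$, and let $y$ be a path within $\epsilon$ of $x$, with nodes $\mathsf v_n$ at the times $t_n'$.
Any admissible path through $\mathsf v_n$ can be continued from there along $y$. Hence
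\[\psi(\mathsf v_{n+1})\ge\psi(\mathsf v_n)+I_{n+1}(y)-I_n(y).\]
Thus $e_n'':=\psi(\mathsf v_n)-I_n(y)$ is componentwise nondecreasing.
It starts at $0$ and is bounded above by $C\epsilon$ because of \eqref{In} and \eqref{onesided}, so $\|e''\|_{BV}\le C\epsilon$.
Rearranging \eqref{In} gives
\[x_n-(0,e_n'+e_n'')=y_n-(0,\psi(\mathsf v_n))-(a_n,\Gamma(x_n)a_n).\]
Since $\Gamma(x_n)a_n=\Gamma(y_n)a_n+O(\epsilon^2)$, the right-hand side lies in a plate that depends only on the node $\mathsf v_n$.
\end{proof}

The second part is a chaining argument in the manner of \cite{D}.

\begin{proof}[Proof of Proposition \ref{main}]
We first fix $\theta$, then a large number $\Lambda$, and then let $\epsilon$ be small.
Constants $C$ may depend on $\theta$, but not on $\Lambda$, $\epsilon$ or the model.

\emph{Step 1: Scales.}
For $2\le k\le\kappa$, let $\rho_k$ be the least power of two with $\rho_k\ge\Lambda\epsilon^{k/(k-1)}$.
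Put $\rho_1:=\rho_2$, and let $\rho_{\kappa+1}$ be the least power of two with $\rho_{\kappa+1}\ge\epsilon$.
For small $\epsilon$, we have $\rho_2<\dots<\rho_{\kappa+1}$.

A \emph{level} of type $k\in\{2,\dots,\kappa\}$ is a power of two $r$ with $\rho_k\le r<\rho_{k+1}$. With it we associate
\[\mu:=\big(r\epsilon^{-k/(k-1)}\big)^{1/9},\qquad R:=\mu r,\qquad p:=\lceil\mu R^{1/k}/\epsilon\rceil,\qquad W:=\lceil\mu^2\rceil p.\]
Note that $r<\epsilon$, $\Lambda\le\mu^9\le1/\epsilon$, $R\le\epsilon^{8/9}$ and $R^{1/k}\ge\epsilon$. Moreover,
\[\epsilon\mu R^{1/k}/r=\mu^{1+1/k-9(k-1)/k}\le\mu^{-3}.\]
Consequently,
\begin{equation}\label{scales}
\frac{R^2}{r}\le\frac1\mu,\qquad\frac{\epsilon^2W}{r}\le\frac4\mu,\qquad\sum_{\text{levels}}\frac1\mu\le C\Lambda^{-1/9},
\end{equation}
where the sum consists of $\kappa-1$ geometric series.
Let $n:=\lfloor\theta/(2C_0\epsilon)\rfloor$.
For large $\Lambda$, we have $p\le W\le4/(\mu\epsilon)\le n$ on every level.

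\emph{Step 2: A random solution.}
Starting at time $0$, we arrange $n$ half-open \emph{pauses} of length $C_0\epsilon$, numbered $i=0,\dots,n-1$.
Immediately before pause $i$, we insert, in a fixed order, one \emph{slot} of length $\ell=R^{1/k}/c_*$ for every level whose $p$ divides $i$.
Here $c_*$ comes from Lemma \ref{steer} with $x_*=0$.
The slots of one level have total length at most $2n\ell/p\le2n\epsilon/(c_*\mu)$.
By \eqref{scales}, the whole schedule fits into $[0,\theta]$ if $\Lambda$ is large.

Choose $x(0)$ uniformly in $B_\theta(0)$.
For each slot, choose $\zeta$ uniformly in $[-R,R]^{d_k}$, where $R$ and $k$ belong to its level. All these choices are independent.
Outside the slots, use the control $0$.
In a slot, use Lemma \ref{steer} to move from the current point to $\exp(\sum_{j\le d_k}\zeta_jY_j)(\bar x)$.
This is possible because $R\le(c_*\ell)^{w_j}$ for $w_j\le k$.

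Fix a time of $\mathcal T$ in each pause $i$. Let $x_i$ be the value of the solution and $P_i$ the union of plates at this time.
By Lemma \ref{plates}, for every outcome there is a sequence in
\[\mathcal E:=\{(e_i)_{i=0}^{n-1}:\|e\|_{BV}\le K\epsilon\}\]
with $x_i+e_i\in P_i$ for all $i$.

The reference control in Lemma \ref{steer} does not depend on the current point.
Thus $x_i$ arises from $x(0)$ by composing flows of uniformly smooth vector fields.
We count each map $\exp(\sum_j\zeta_jY_j)$ as a flow of duration $\|\zeta\|=O(\ell)$, so that the total duration is $O(\theta)$.
This has two consequences.
First, for fixed values of all $\zeta$, the map $x(0)\mapsto x_i$ is uniformly bi-Lipschitz, so $x_i$ has a density bounded by $C$.
Second, as a function of the variable $\zeta$ of any one earlier slot, with all other variables fixed,
\begin{equation}\label{linear}
x_i=x_i|_{\zeta=0}+L\zeta+O(R^2),\qquad\|L-\iota\|\le\eta:=C_1\theta.
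\end{equation}
Here $\iota$ is the inclusion of $\R^{d_k}$ into $\R^d$, and $C_1$ does not depend on $\theta$.
We fix $\theta$ so small that $d\kappa\eta\le1/4$.

\emph{Step 3: Local densities.}
For a power of two $r$, let $Q_r$ be the closed centered box with side lengths $\max\{r,\rho_{w_j}\}$, $j=1,\dots,d$. Put
\[\Omega_i:=P_i+Q_{\rho_2},\qquad\chi_{i,r}(x):=\frac{\vol(\Omega_i\cap(x+Q_r))}{\vol Q_r},\qquad g_{i,r}:=\chi_{i,r}-\chi_{i,2r}.\]
Then $|g_{i,r}|\le1$ and
\begin{equation}\label{lip}
|\chi_{i,r}(x+b)-\chi_{i,r}(x)|\le\sum_{j=1}^d\frac{|b_j|}{\max\{r,\rho_{w_j}\}}.
\end{equation}
Let $S_r(e):=\frac1n\sum_ig_{i,r}(x_i+e_i)$.
Since $\chi_{i,\rho_2}=1$ on $P_i$, telescoping gives, for every outcome,
\begin{equation}\label{telescope}
1\le\sum_{\text{levels }r}\ \sup_{e\in\mathcal E}S_r(e)+\sup_{e\in\mathcal E}\frac1n\sum_i\chi_{i,\rho_{\kappa+1}}(x_i+e_i).
\end{equation}

\emph{Step 4: Conditional means.}
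Fix a level $r$ of type $k$, an index $i$ and $a\in\R^d$.
Let $\E_\zeta$ be the mean over the variable $\zeta$ of the last slot of this level before pause $i$. We claim that
\begin{equation}\label{mean}
|\E_\zeta\,g_{i,r}(x_i+a)|\le\eta_r:=\frac C\mu+\frac{d\eta r}{\rho_{k+1}}.
\end{equation}
The box $Q_{2r}$ is tiled by the translates $\iota b+Q_r$ with $b\in\{-r/2,r/2\}^{d_k}$.
It therefore suffices to compare the means of $\chi_{i,r}(x_i+a)$ and $\chi_{i,r}(x_i+a+\iota b)$ for such $b$.
By \eqref{lip} and \eqref{scales}, dropping the remainder in \eqref{linear} costs at most $C/\mu$.

Let $L'$ consist of the first $d_k$ rows of $L$ and $L''$ of the others.
The vector $\zeta^*:=(L')^{-1}b$ has norm at most $\sqrt d\,r$, and $\iota b=L\zeta^*-(0,L''\zeta^*)$.
By \eqref{lip}, omitting the term $(0,L''\zeta^*)$ costs at most $d\eta r/\rho_{k+1}$.
What remains is a translation of the uniform variable $\zeta$ by $\zeta^*$.
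This changes the mean by at most $dr/R=d/\mu$, and \eqref{mean} follows.

\emph{Step 5: Uniformity in the correction.}
Split the indices into $H:=\lceil n/W\rceil\le2n/W$ consecutive windows of length at most $W$, and put $\xi:=\epsilon^2W$.
For $e\in\mathcal E$, let $\tilde e$ be constant on each window, and equal to a point of $\xi\Z^d$ nearest to the first value of $e$ there.
Then
\[\frac1n\sum_i\|e_i-\tilde e_i\|\le\frac{WK\epsilon}n+\sqrt d\,\xi\le C\xi,\]
so that $|S_r(e)-S_r(\tilde e)|\le C/\mu$ by \eqref{lip} and \eqref{scales}.
The initial value and the increments of $\tilde e/\xi$ are $dH$ integers whose moduli add up to at most $C\epsilon/\xi+CH\le CH$.
Hence there are at most $\exp(CH)$ sequences $\tilde e$.

Fix one of them, and condition on $x(0)$ and the variables of all other levels.
The terms of $S_r(\tilde e)$ with $bp\le i<(b+1)p$ depend only on the first $b+1$ slots of level $r$.
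Given the first $b$ of these slots, \eqref{mean} bounds their conditional means.
Applying Hoeffding's lemma to one such block after the other, we obtain
\[\E\exp\big(\lambda(S_r(\tilde e)-\eta_r)\big)\le\exp\big(\lambda^2p/(2n)\big)\qquad(\lambda>0).\]
We sum over $\tilde e$, use Jensen's inequality and optimize in $\lambda$. This yields
\[\E\max_{\tilde e}S_r(\tilde e)\le\eta_r+C\sqrt{Hp/n}\le\eta_r+C/\mu.\]
The ratios $r/\rho_{k+1}$ add up to at most $1$ over the levels of type $k$.
Therefore, if $\Lambda$ is fixed large enough,
\begin{equation}\label{half}
\sum_{\text{levels }r}\E\sup_{e\in\mathcal E}S_r(e)\le C\Lambda^{-1/9}+d\kappa\eta\le\tfrac12.
\end{equation}

\emph{Step 6: Counting.}
The box $Q_{\rho_{\kappa+1}}$ is a cube with side between $\epsilon$ and $2\epsilon$. For every $e\in\mathcal E$, we thus have
\[\chi_{i,\rho_{\kappa+1}}(x_i+e_i)\le\epsilon^{-d}\vol(\Omega_i\cap B_{C\epsilon}(x_i)).\]
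Since $x_i$ has bounded density, the mean of the right-hand side is at most $C\vol\Omega_i$.
From \eqref{telescope} and \eqref{half}, we conclude that $\frac1n\sum_i\vol\Omega_i\ge c$.

On the other hand, $\epsilon^2\le\rho_2\le\epsilon$, so the sum of a plate and $Q_{\rho_2}$ has volume at most
\[C\epsilon^m\prod_{j>m}\rho_{w_j}\le C\Lambda^d\epsilon^\sigma.\]
The $n\ge c/\epsilon$ selected layers are distinct, and they contain on average at least $c\Lambda^{-d}\epsilon^{-\sigma}$ nodes. This proves both assertions.
\end{proof}

For $A\equiv\R^d$, the scheme of Proposition \ref{nets} is a finite model.
It has accuracy $O(h)$ by Corollary \ref{conv}(b), because solutions are uniformly Lipschitz.
We obtain the answer to the question posed in the introduction.

\begin{corollary}\label{answer}
Under Hypotheses \ref{HA} and \ref{HB}, we have $c\epsilon^{-\sigma}\le M(\epsilon)\le C\epsilon^{-\sigma-m}$ for all small $\epsilon$.
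If Hypothesis \ref{HC} holds as well, then
\[c\epsilon^{-\sigma}\le M(\epsilon)\le C\epsilon^{-\sigma}.\]
Both upper bounds are realized by the scheme \eqref{Euler}--\eqref{relaxed}.
\end{corollary}

\section{Examples}\label{examples}

The systems in the following table satisfy Hypotheses \ref{HA}(1), \ref{HB} and \ref{HC}, so $\sigma$ is their exact exponent.
The last column gives the exponent of the grid of width $h^2$.

\begin{center}
\small
\begin{tabular}{lccc}
\toprule
system & weights & $\sigma$ & $2d$\\
\midrule
pendulum, $\dot x=(u-\sin x_2,\ x_1)$ & $1,2$ & $3$ & $4$\\
nonholonomic integrator, $\dot x=(u_1,u_2,x_1u_2)$ & $1,1,2$ & $4$ & $6$\\
Dubins car, $\dot x=(u,\cos x_1,\sin x_1)$ & $1,2,3$ & $9/2$ & $6$\\
point in $\R^3$ with jerk in $[-1,1]^3$ & $1,2,3$ (thrice) & $27/2$ & $18$\\
controllable linear system, one input & $1,\dots,d$ & $d+\sum_{k<d}\frac1k$ & $2d$\\
\bottomrule
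\end{tabular}
\end{center}

In general, $d_k\le(m+1)^{k+1}$, and so $\sigma\le d+(m+1)^{k+1}+d/k$ for every $k$.
For a fixed number of controls, this gives $\sigma+m=d+O(d/\log d)$.
In high dimension, the exponent is thus roughly halved for every system satisfying Hypotheses \ref{HA} and \ref{HB}.
The constants still depend on the system.

The last example shows that the sharp upper bound needs some condition on the controls.

\begin{example}\label{counter}
The system $\dot x_1=u_1$, $\dot x_2=x_1+u_2$ has $\sigma=2$, but $M(\epsilon)\ge c\epsilon^{-3}$.
\end{example}

\begin{proof}
Fixing $u_2=1$ gives a subsystem with weights $1,2$ and exponent $3$.
A model of accuracy $\epsilon$ for the full system contains a path within $\epsilon$ of every solution of the subsystem.
In Section \ref{lower}, the converse approximation property was used only to obtain \eqref{onesided}.
Here \eqref{onesided} still holds, with $\alpha=x_1+1$ and $\Gamma=0$, because all solutions of the full system satisfy $\dot x_2\le x_1+1$.
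Hence the proof of Proposition \ref{main} applies with the exponent of the subsystem.
\end{proof}

\section{Conclusion}

For smooth, equiregular and bracket generating systems with one control, or with controls that drive integrators, the number of states needed to represent the solution set is determined up to a constant factor by the weights.
In this class, no finite-state method needs fewer states, in order of magnitude, than the inflated Euler scheme with suitable time-dependent nets and inflation.
The same nets serve for all state constraints.

These results count points, and we make no claim about the cost of generating the nets or of finding the successors of a point.
Three questions remain open.
For general controls, we have only located the exponent between $\sigma$ and $\sigma+m$, and Example \ref{counter} shows that the faces of the control set play a role.
We have not treated points at which the bracket ranks drop.
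Finally, our scheme uses a much larger inflation in a small fraction of its steps, and we do not know whether the exponent $\sigma$ can always be attained with a constant blowup size of order $h^2$.

\end{document}
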